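# Credibility as a Budget: Which Gains from Platform Competition Survive in Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

A user agent that compares recommendations across platforms can discount each report by a moving average of that platform's past overstatement. Existing guarantees for this mechanism restrict how platforms report. We lift the restriction and study all Nash equilibria, with $n$ platforms, horizon $T$, choice temperature $\nu$ and update rate $\eta$.

When values are fixed, every equilibrium delivers at least a fraction $1-(n-1)/(\nu\eta T)$ of the welfare under truthful reports, and the coefficient is optimal. When values depend on the query, the benefit of comparison can disappear. Consider one user whose i.i.d. queries determine values in $[a,b]$, with $a>0$ and $2b-a<1$. If one platform's mean value exceeds the mean of the best rival offer, it takes almost all consumption in every equilibrium as $\nu,\eta\to0$ and $\eta T\to\infty$. In such a duopoly, the user obtains only the better platform's mean value. For every update rate, there are markets in which every equilibrium loses nearly half of the welfare. A correction that never decreases removes the long-run loss in all markets.

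## 1 Introduction

Personal agents let a user send one request to many platforms and choose among the answers. Platforms then have a reason to exaggerate. Zheng et al. (2026) model this interaction and study *platform credibility assessment*: the user agent keeps an exponential average of the overstatement it has verified and subtracts it from later reports. They prove that welfare is close to its truthful level if each platform's overstatement stays in a narrow range.

That range is imposed from outside, and their equilibrium result concerns the game with assessment switched off. Yet a platform controls its own correction. If it exaggerates for a while and then tells the truth, its score falls below its value and its correction shrinks. It can spend the recovered credibility on queries that a rival would serve better. This leads to our question: *Which gains from competition survive when platforms best-respond to credibility assessment?*

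The answer separates two gains: finding a better platform, and finding the better item for each query.

The first gain survives. With fixed values, every equilibrium attains truthful welfare up to a relative loss of $(n-1)/(\nu\eta T)$, for any number of users. For one user and positive values, we determine the leading term of the loss, which is the same in all equilibria. We also exhibit markets in which every long-horizon equilibrium violates the narrow-range condition.

The second gain can vanish. Suppose a single user's i.i.d. queries determine the values, which are bounded away from zero and leave enough room for exaggeration. A platform that beats the best rival offer *on average* can then win almost *every* query, whatever its rivals do, at low temperature, small update rate and long horizon. Every equilibrium therefore gives it almost the whole market. A user who started on that platform gains nothing in the limit, even if rivals often have better items. A companion result covers many users when the leading platform's values are private. In both cases, the long-run loss disappears if spent credibility is never refunded.

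## 2 Related Work

**Agentic recommendation and credibility.** Hong et al. (2026) simulate markets of competing language-model platforms. Zheng et al. (2026) introduce the game studied here and prove its welfare bound under bounded gap variation. Their lower bound uses a prescribed reporting profile rather than an equilibrium. Our Lemma 4.1(a) uses the normalization behind their reweighting lemma, with residuals of either sign. Building and then exploiting credibility before a Bayesian receiver goes back to Sobel (1985), and Arghal et al. (2026) solve a two-period version for an AI agent's confidence reports. We consider competing senders, a fixed update rule and long horizons.

**Strategic bandits.** Kleine Buening et al. (2024) bound regret in every equilibrium by eliminating arms that overstate. We borrow the method of comparing equilibrium payoffs with truthful deviations. They assume that arms never under-report, and show by example that under-reporting permits manipulation. In our game, under-reporting is impossible and feedback is exact. The user agent's own correction supplies the ability to score below value.

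**Budgets and bidding games.** Budget constraints across decisions can discipline reports (Jackson and Sonnenschein, 2007). Payoff guarantees against arbitrary rivals yield welfare bounds in virtual-currency auctions (Gorokh et al., 2021; Csóka, 2026). The budget found here resembles a return-on-spend constraint, under which static first-price auctions have worst-case efficiency one half (Deng et al., 2022). Our loss occurs in every equilibrium of a dynamic game in which budgets are bounded and refillable. The capturing policy adapts an idea from bidding games: bid so that winning and losing are equally useful (Lazarus et al., 1999; Avni et al., 2018).

## 3 A Model of Strategic Reporting under Credibility Assessment

We use the game of Zheng et al. (2026), with $m$ users, $n\ge2$ platforms and $T$ rounds.

**Users and platforms.** In round $t$, user $j$ issues a query and platform $i$ retrieves a candidate of value $r_{ji,t}\in[0,1]$. The joint law of queries and candidates does not depend on play. The platform picks one intensity $\lambda_{i,t}\in[0,1]$ for all users and reports
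$$A_{ji,t}=r_{ji,t}+\lambda_{i,t}(1-r_{ji,t}).$$
The *gap* is $d_{ji,t}=A_{ji,t}-r_{ji,t}$. Values are *fixed* if each $r_{ji,t}$ is a constant $r_{ji}$.

**Choice and credibility.** User $j$'s agent keeps a record $\omega_{ji,t}$, initially zero, and forms scores $S_{ji,t}=A_{ji,t}-\omega_{ji,t}$. It selects $I_{j,t}=i$ with probability
$$p_{ji,t}=\frac{\exp(S_{ji,t}/\nu)}{\sum_k\exp(S_{jk,t}/\nu)},\qquad \nu>0.$$
The *residual* is $e_{ji,t}=S_{ji,t}-r_{ji,t}=d_{ji,t}-\omega_{ji,t}$. After observing the consumed value, the agent updates
$$\omega_{ji,t+1}=\omega_{ji,t}+\eta\,\mathbf 1\{I_{j,t}=i\}\,e_{ji,t},\qquad 0<\eta\le1.\tag{1}$$
Each record is a convex combination of zero and past gaps, so it lies in $[0,1]$.

**Payoffs and equilibrium.** Platform $i$ maximizes $J_i=\mathbb E\sum_{j,t}\mathbf 1\{I_{j,t}=i\}r_{ji,t}$. Its possibly randomized policy may use the queries so far, its own candidates and actions, and its past round payoffs. *Equilibrium* means Nash equilibrium over all such policies. One exists whenever queries and candidates have finite support (Appendix D).

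A policy *secures* a payoff if it earns at least that much against all rival policies. In equilibrium, each platform earns at least what it can secure.

**Definition 3.1 (Actual, calibrated, and original utility).** Let $p^0_{ji,t}$ be the choice probabilities when scores equal values, and let $\iota_j$ be user $j$'s original platform. Set
$$U_T=\frac1{mT}\sum_{j,i,t}\mathbb E[p_{ji,t}r_{ji,t}],\qquad U_T^0=\frac1{mT}\sum_{j,i,t}\mathbb E[p^0_{ji,t}r_{ji,t}],\qquad B_T=\frac1{mT}\sum_{j,t}\mathbb E[r_{j\iota_j,t}].$$

Note that $\sum_iJ_i=mTU_T$. If each gap sequence $(d_{ji,t})_t$ almost surely has range at most $\delta$, Zheng et al. prove
$$|U_T^0-U_T|\le\frac{n\Psi}{T}+\frac{\delta}{2\nu},\qquad \Psi=\sum_{k\ge0}\Bigl[1-\exp\bigl(-(1-\eta)^k/\nu\bigr)\Bigr].\tag{2}$$
We ask: *What replaces (2) when equilibrium is the only restriction on reports?*

## 4 Equilibrium Welfare Analysis

We first show how credibility converts into consumption. We then treat stable values, varying values, and a modified update.

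### 4.1 Credibility as a budget

Fix a user and drop the index $j$. Define
$$g_{k,t}=p_{k,t}\bigl(1-\exp(-e_{k,t}/\nu)\bigr),$$
the part of platform $k$'s selection probability that is due to its residual. It may be negative.

**Lemma 4.1 (Share identity and budget).** *The following hold under every policy profile.*

*(a) In each round, $1-\sum_kg_{k,t}>0$ and*
$$p_{i,t}=p^0_{i,t}\Bigl(1-\sum_kg_{k,t}\Bigr)+g_{i,t}.\tag{3}$$

*(b) If $\tau\le T$ is a random round such that $\{t\le\tau\}$ is determined before round $t$, then*
$$\mathbb E\sum_{t\le\tau}g_{k,t}\le\frac1\nu\,\mathbb E\sum_{t\le\tau}p_{k,t}e_{k,t}=\frac{\mathbb E\,\omega_{k,\tau+1}}{\nu\eta}\le\frac1{\nu\eta}.\tag{4}$$

A score thus behaves like a bid. The selected platform pays its score, is credited with the value it delivers, and can run a total deficit of at most $1/\eta$.

### 4.2 Welfare protection under stable values

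**Theorem 4.2 (Guarantee in every equilibrium).** *Let $v_{ji}\ge0$ be constants with $p^0_{ji,t}r_{ji,t}\ge v_{ji}$ almost surely for all $t$, and put $W=\frac1m\sum_{j,i}v_{ji}$. Every equilibrium satisfies*
$$\boxed{\,U_T\ge\Bigl(1-\frac{n-1}{\nu\eta T}\Bigr)W.\,}\tag{5}$$
*For fixed values, one may take $W=U_T^0$.*

The hypothesis concerns resources only. If $W>B_T$, users do at least as well on average as on their original platforms, in every equilibrium, once
$$T\ge\frac{n-1}{\nu\eta\,(1-B_T/W)}.$$

**Why rivals cannot punish honesty.** A truthful platform has zero residual. By (3), it loses consumption only when rivals spend their budgets. When they refill those budgets, it gains consumption. With fixed values, the two exchanges occur at the same rate, so only net spending matters (Appendix A).

### 4.3 The equilibrium cost of verification

For one user, the payoffs that platforms can secure nearly exhaust the market. This determines the outcome of every equilibrium.

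**Theorem 4.3 (Exact equilibrium cost).** *Let $m=1$, with fixed values $r_i\in(0,1]$ and calibrated utility $U^0$. Put $\beta_i=(1-r_i)/(\nu\eta)$ and $\beta=\sum_i\beta_i$. In every equilibrium, platform $i$'s expected number of selections $N_i$ satisfies*
$$N_i=p_i^0(T-\beta)+\beta_i+O(T^{-1/2}),\tag{6}$$
*and*
$$T(U^0-U_T)=\sum_i\beta_i(U^0-r_i)+O(T^{-1/2}).\tag{7}$$
*The implied constants depend only on the value vector, $\nu$ and $\eta$.*

In effect, platform $i$ converts its initial credibility into $\beta_i$ selections, and the remaining rounds are shared in calibrated proportions. It can do so by raising its intensity slowly.

**Corollary 4.4 (Sharpness and equilibrium gap variation).** *Let one user face one platform of value $1$ and $n-1$ platforms of value $\xi\in(0,1)$. Fix $\nu$ and $\eta$. Along every sequence of equilibria with $T\to\infty$:*

*(a) $T(U^0-U_T)\to(n-1)(1-\xi)(U^0-\xi)/(\nu\eta)$.*

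*(b) The range of each low-value platform's gaps tends to $1-\xi$ in probability.*

Letting $\xi\to0$ in (a) shows that the coefficient $(n-1)/(\nu\eta)$ in (5) is optimal for every $n$, $\nu$ and $\eta$. By (b), if $1-\xi>2\nu$, the right side of (2) exceeds one at every equilibrium of a sufficiently long game. Welfare nevertheless converges to $U^0$.

### 4.4 Market capture under varying values

When values vary, a platform can refill its budget on queries that it wins comfortably and spend it on the rest. Write $x_t=r_{1,t}$ for platform 1's value.

**Assumption 4.5 (Average advantage with reporting room).** There is one user. Queries and candidates are i.i.d. across rounds, and $x_t\in[a,b]$ with $a>0$. A fixed function $h_t\in[0,b]$ of the current query and platform 1's candidate bounds all rival values from above. There are $\theta,c,w>0$ such that
$$b+\theta+c+w\le1,\qquad \mathbb E z_t\ge c,\quad\text{where } z_t=\min\{x_t-h_t,\theta\}.$$

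The advantage $x_t-h_t$ may be negative on most queries.

**Theorem 4.6 (Capture in every equilibrium).** *Under Assumption 4.5, let $|c-z_t|\le R$ almost surely, and suppose $\eta R\le w/2$. Put*
$$\epsilon=\frac2c\left[\frac{n-1}{\eta T}+\frac{\eta R^2}{w}+(n-1)\,\nu\exp\Bigl(-1-\frac{c}{2\nu}\Bigr)\right].\tag{8}$$
*Platform 1 has a policy that holds its rivals' combined expected share of consumption to at most $\epsilon$, whatever their policies. In every equilibrium, their combined expected share is at most $b\epsilon/a$, and*
$$\boxed{\,|U_T-\mathbb E x_t|\le b^2\epsilon/a.\,}\tag{9}$$

**Why an average advantage suffices.** The obvious plan is to score just above the best rival value. A rival can attack that plan by cheaply outbidding platform 1 on its good queries, leaving it only the queries that damage its record.

Our policy uses the record to decide how aggressively to score. Let
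$$s_t=\min\Bigl\{1,\frac{\theta+w-\omega_{1,t}}w\Bigr\},\qquad \hat S_t=h_t+s_tc+(1-s_t)z_t,\qquad A_{1,t}=\max\{x_t,\ \omega_{1,t}+\hat S_t\}.\tag{10}$$
With a small record, the target score $\hat S_t$ is $h_t+c$. As the record grows, the target moves toward $h_t+z_t$, the platform's own capped value. Bad queries then do little damage, and good queries become expensive to take away. Appendix C constructs a potential whose first-order change has the same upper bound whichever platform wins, apart from an extra charge to a winning rival.

**Corollary 4.7 (The gain from matching vanishes).** *Let one user draw i.i.d. queries. Suppose all values are functions of the query and lie in $[a,b]$, with $a>0$ and $2b-a<1$. Suppose also that*
$$\mathbb E r_1>\mathbb E\max_{k\ne1}r_k.\tag{11}$$
*If $\nu\to0$, $\eta\to0$ and $\eta T\to\infty$, then along every sequence of equilibria, platform 1's share tends to one and*
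$$U_T\to\max_i\mathbb E r_i,\qquad\text{whereas}\qquad U_T^0\to\mathbb E\max_ir_i.$$

For two platforms, (11) holds after relabeling whenever their means differ. If platform 1 is the original platform, then $U_T-B_T\to0$. The threshold is sharp for securing the market: if (11) is strictly reversed, truthful rivals retain a positive share against every policy (Proposition C.1).

Under (11), $\mathbb E\max_ir_i<2\,\mathbb E r_1$, so the limiting welfare ratio exceeds one half. That ratio can be approached at any update rate.

**Corollary 4.8 (A factor of two at every update rate).** *For every $\eta\in(0,1]$ and $\kappa>1/2$, there is a market with one user, two platforms and two query types in which every equilibrium has $U_T<\kappa U_T^0$, for all sufficiently small $\nu$ and sufficiently large $T$.*

**Many users.** Policy (10) adapts to a single record, so a shared intensity might seem to prevent capture. It does not always do so.

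**Proposition 4.9 (Capture with a shared intensity).** *Let $m$ be arbitrary. Suppose the vectors $(r_{j1,t})_j$ are identically distributed, and each is independent of the current queries, the rivals' current candidates and all earlier rounds. Let $r_{j1,t}\ge a>0$ have mean $\mu_j$, and let $r_{jk,t}\le\mu_j-\gamma$ for all $k\ne1$, where $\gamma>0$. If $\eta\le4\nu\gamma$, every equilibrium satisfies*
$$\Bigl|U_T-\frac1m\sum_j\mu_j\Bigr|\le\frac{n-1}a\left[\frac1{\nu\eta T}+\exp\Bigl(-\frac\gamma{2\nu}\Bigr)\right].$$

### 4.5 Removing the refund

Consider the update that ignores negative residuals:
$$\omega_{ji,t+1}=\omega_{ji,t}+\eta\,\mathbf 1\{I_{j,t}=i\}\,(e_{ji,t})_+.\tag{12}$$

**Proposition 4.10 (No refunds).** *Under (12), for every resource process, every equilibrium satisfies $U_T\ge U_T^0-n(n-1)/(\nu\eta T)$.*

This rule is a soft counterpart of the elimination rule of Kleine Buening et al. (2024). It leaves scores and logit choice unchanged, so it identifies the refund as the cause of the lasting loss in Section 4.4.

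## 5 Worked Markets

The figures below are evaluations of the proved bounds, not simulations.

### 5.1 Nearly stable values

In the controlled market of Zheng et al., each user has an original platform of value $0.4$, a preferred platform of value $H$, and other platforms of value $0.1$. Each value is perturbed by at most $0.01$. With $\nu=0.1$ and $\eta=0.2$, counting only the preferred platform in Theorem 4.2 gives
$$W=\frac{H-0.01}{1+\exp((0.42-H)/0.1)+(n-2)\exp((0.12-H)/0.1)}.$$
Using $B_T\le0.41$, we obtain these lower bounds on $U_T-B_T$ at $T=4096$.

| $(n,H)$ | Zheng et al.: all policies with $\lambda\in[0.95,1]$ | Theorem 4.2: all equilibria with $\lambda\in[0,1]$ |
|---|---:|---:|
| $(4,\,0.9)$ | $0.137$ | $0.439$ |
| $(16,\,0.9)$ | $0.094$ | $0.306$ |
| $(32,\,0.9)$ | $0.036$ | $0.132$ |
| $(16,\,0.75)$ | $-0.084$ | $0.158$ |

The columns cover different sets of profiles. The right column also holds for any finitely supported perturbation in the same range, for which equilibria are known to exist.

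One cannot obtain an equilibrium bound by simply deleting the $\delta$ term from (2). At the same $\nu$ and $\eta$, with $n=16$ and $\xi=0.1$, Corollary 4.4 gives $T(U^0-U_T)\to606.4$ to one decimal place, whereas $n\Psi\approx214.5$.

### 5.2 Two specialists

Let $(r_1,r_2)$ equal $(0.4,0.1)$ or $(0.1,0.3)$ with equal probability. Each platform is better on half of the queries, and staying with platform 1 yields $0.25$. Assumption 4.5 holds with $h_t=r_{2,t}$ and $(a,b,\theta,c,w)=(0.1,0.4,0.3,0.05,0.25)$, and we may take $R=0.25$.

At $\nu=0.005$, $\eta=0.001$ and $T\ge10^7$, calibrated utility exceeds $0.349$. By (9), every equilibrium has utility within $0.024$ of $0.25$.

## 6 Discussion and Conclusion

Credibility assessment gives each platform a refillable budget. With fixed values, the budget buys only a bounded amount of consumption, and equilibrium can replace restrictions on reporting. With varying values, it can turn an average advantage into control of almost all queries.

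Our results assume exact feedback and do not assert that learning platforms reach equilibrium. The capture results need the information and parameter conditions stated in Section 4.4. We do not characterize equilibria when values vary widely and no platform has the required advantage. We also do not know whether the quadratic dependence on $n$ in Proposition 4.10 is necessary.

### AI use statement

This paper, including its proofs and calculations, was produced by an AI system.

## Appendix A. Proofs of the Budget-Based Welfare Results

Let $\mathcal F_t$ contain the full history and the round-$t$ queries, candidates and reports. Then $\Pr(I_{j,t}=i\mid\mathcal F_t)=p_{ji,t}$.

### A.1 Proof of Lemma 4.1

Drop $t$ and put $Z=\sum_k\exp(S_k/\nu)$. Then
$$p_k-g_k=p_k\exp(-e_k/\nu)=\exp(r_k/\nu)/Z.\tag{13}$$
These numbers are positive, are proportional to $p^0_k$, and sum to $1-\sum_kg_k$. This proves (a).

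For (b), the inequality $1-\exp(-u)\le u$ holds for all real $u$, so $g_{k,t}\le p_{k,t}e_{k,t}/\nu$. By (1),
$$\mathbb E[\omega_{k,t+1}-\omega_{k,t}\mid\mathcal F_t]=\eta\,p_{k,t}e_{k,t}.$$
Multiply by the $\mathcal F_t$-measurable indicator of $\{t\le\tau\}$, sum over $t$, and take expectations. The claim follows from $\omega_{k,1}=0$ and $\omega_{k,\tau+1}\le1$. ∎

### A.2 Proof of Theorem 4.2

Let platform $i$ always choose $\lambda=0$, against arbitrary rival policies. Its gaps, records and residuals vanish for every user, so $g_{ji,t}=0$. By Lemma 4.1(a),
$$p_{ji,t}r_{ji,t}=p^0_{ji,t}r_{ji,t}\Bigl(1-\sum_{k\ne i}g_{jk,t}\Bigr)\ge v_{ji}\Bigl(1-\sum_{k\ne i}g_{jk,t}\Bigr),$$
because the factor in parentheses is positive. Sum over users and rounds and apply (4). Platform $i$ secures
$$\Bigl(T-\frac{n-1}{\nu\eta}\Bigr)\sum_jv_{ji}.$$
In equilibrium, every platform earns at least this amount. Summing over $i$ and dividing by $mT$ proves (5). For fixed values, take $v_{ji}=p^0_{ji}r_{ji}$. ∎

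### A.3 Proof of Proposition 4.10

Under (12), a record either stays unchanged or moves toward a gap, so it remains in $[0,1]$. Telescoping as in A.1 gives
$$\mathbb E\sum_t(g_{jk,t})_+\le\frac1\nu\,\mathbb E\sum_tp_{jk,t}(e_{jk,t})_+\le\frac1{\nu\eta}.$$
Identity (3) does not depend on the update rule. A truthful platform $i$ still has zero residual, and $0\le p^0_{ji,t}r_{ji,t}\le1$. Hence
$$p_{ji,t}r_{ji,t}\ge p^0_{ji,t}r_{ji,t}-\sum_{k\ne i}(g_{jk,t})_+.$$
The platform therefore secures $\sum_{j,t}\mathbb E[p^0_{ji,t}r_{ji,t}]-m(n-1)/(\nu\eta)$. Sum over $i$ and divide by $mT$. ∎

## Appendix B. The Equilibrium Cost of Verification

Put
$$D_k=\mathbb E\sum_tg_{k,t}=\mathbb E\sum_t\mathbf 1\{I_t=k\}\bigl(1-\exp(-e_{k,t}/\nu)\bigr).$$
With fixed values, $\omega_{k,t}\le1-r_k$. Thus (4) gives $D_k\le\beta_k$, and the same bound holds for stopped sums. Summing (3) shows that, under every profile,
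$$N_i=p_i^0T+(1-p_i^0)D_i-p_i^0\sum_{k\ne i}D_k.\tag{14}$$

### B.1 Proof of Theorem 4.3

**A gradual policy.** Fix $i$ and put $L=\lceil\sqrt T\rceil$. We may assume that $T$ is large enough that $\beta_i\le2L$. Since $r_i>0$, the platform can count its selections from its payoffs. After $\ell-1$ selections, let it use intensity $\min\{1,\ell/L\}$.

Write $d_\ell$ and $\rho_\ell$ for its gap and residual during this stage. By (1),
$$\rho_1=d_1,\qquad \rho_{\ell+1}=(1-\eta)\rho_\ell+d_{\ell+1}-d_\ell.$$
Both $d_1$ and all increments $d_{\ell+1}-d_\ell$ lie in $[0,(1-r_i)/L]$. Induction gives
$$0\le\rho_\ell\le\frac{1-r_i}{\eta L}=\frac{\nu\beta_i}{L}.$$

Selections $L+1,\dots,2L$ all have gap $1-r_i$. After $2L$ selections, the record is therefore at least $(1-r_i)(1-(1-\eta)^L)$. It also equals $\eta\sum_{\ell\le2L}\rho_\ell$. Since $1-\exp(-u)\ge u(1-u/2)$ for $u\ge0$,
$$\sum_{\ell\le2L}\bigl(1-\exp(-\rho_\ell/\nu)\bigr)\ge\beta_i\bigl(1-(1-\eta)^L\bigr)\Bigl(1-\frac{\beta_i}{2L}\Bigr).\tag{15}$$

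**Rivals cannot block the policy.** Let $\tau$ be the round of platform $i$'s $2L$-th selection, or $T$ if there is no such round. Because $g_{i,t}\ge0$, summing (3) up to $\tau$ gives
$$2L\ge\mathbb E\sum_{t\le\tau}p_{i,t}\ge p_i^0(\mathbb E\tau-\beta).$$
The probability of fewer than $2L$ selections is therefore at most
$$\frac{\mathbb E\tau}{T}\le\frac{2L/p_i^0+\beta}{T}=O(T^{-1/2}).$$
Every selection contributes a nonnegative amount to $D_i$. Together with (15), this gives $D_i\ge\beta_i-O(T^{-1/2})$, uniformly over rival policies.

**Equilibrium shares.** By (14), the gradual policy guarantees
$$N_i\ge p_i^0(T-\beta)+\beta_i-O(T^{-1/2}).$$
Since $J_i=r_iN_i$ and $r_i>0$, this inequality holds for all $i$ in every equilibrium. The $N_i$ sum to $T$, and so do the main terms on the right. Subtracting the other platforms' lower bounds from $T$ gives the matching upper bound, which proves (6). Substituting (6) into $TU_T=\sum_ir_iN_i$ proves (7). ∎

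### B.2 Proof of Corollary 4.4

Part (a) is (7). For (b), label the value-one platform 1. Its gap is always zero, so $D_1=\beta_1=0$. Comparing (6) and (14) for $i=1$ gives $\sum_k(\beta_k-D_k)\to0$. The terms are nonnegative, so each tends to zero.

Let $\phi(u)=u-1+\exp(-u)$, which is nonnegative on $\mathbb R$ and strictly increasing on $[0,\infty)$. For $k\ne1$, equation (1) gives
$$\beta_k-D_k=\frac{\mathbb E[1-\xi-\omega_{k,T+1}]}{\nu\eta}+\mathbb E\sum_t\mathbf 1\{I_t=k\}\,\phi(e_{k,t}/\nu).$$
Both random quantities on the right are nonnegative, so both tend to zero in probability.

Fix $\zeta\in(0,1-\xi)$. With probability tending to one, $\omega_{k,T+1}>1-\xi-\zeta$ and every consumed residual of platform $k$ is below $\zeta$. On this event, some consumed gap exceeds $1-\xi-\zeta$. The first consumed gap equals its residual, so it is below $\zeta$. The range of the gaps thus exceeds $1-\xi-2\zeta$, and it never exceeds $1-\xi$. ∎

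## Appendix C. Proofs of the Capture Results

### C.1 Proof of Theorem 4.6

Let platform 1 follow (10) against arbitrary rival policies. Since $x_t>0$, its payoffs reveal when it was selected, so it can compute its own record.

Drop $t$, write $\omega=\omega_{1,t}$, and put $y=c-z$ and $u=\eta y/w$. Then $|u|\le1/2$ and $y\ge-\theta$. The target score has two equivalent forms:
$$\hat S=h+z+sy=h+c-(1-s)y.\tag{16}$$

**Step 1: The policy is feasible.** We prove by induction that $\omega<\theta+w$, or equivalently that $s>0$. This holds initially.

Given this bound, $\hat S$ is a convex combination of $h+c\le b+c$ and $h+z\le x\le b$. Hence
$$\omega+\hat S\le\theta+w+b+c\le1.$$
The report therefore lies in $[x,1]$ and corresponds to an intensity in $[0,1]$. By (10), (16) and $h+z\le x$,
$$S_1\ge\hat S,\qquad e_1=\max\{-\omega,\ \hat S-x\}\le\max\{-\omega,\ sy\}.$$

Let $\omega'$ and $s'$ denote the next values if platform 1 is selected. We claim that
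$$s'\ge\min\{1,\ s(1-u)\}.\tag{17}$$

- If $\omega\ge\theta$, then $sy\ge-\theta\ge-\omega$, so $e_1\le sy$. Also $\theta+w-\omega=ws$. Thus $\theta+w-\omega'\ge ws(1-u)$.
- If $\omega<\theta$, then $s=1$ and $\omega'\le\max\{\theta,\theta+\eta y\}$. Thus $\theta+w-\omega'\ge w\min\{1,1-u\}$.

Both cases give (17). If a rival is selected, $s$ is unchanged. Hence $s_{t+1}\ge s_t/2>0$, which completes the induction.

**Step 2: The cost of winning.** Let $f(s)=s-1-\log s$. This function is nonnegative on $(0,\infty)$, decreasing on $(0,1]$, and zero at $1$. By (17), $f(s')\le f(s(1-u))$. Since $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,
$$\frac w\eta\bigl(f(s')-f(s)\bigr)\le\frac w\eta\bigl(-su-\log(1-u)\bigr)\le(1-s)y+\frac{\eta R^2}w.\tag{18}$$

**Step 3: The charge to a winning rival.** For $k\ne1$, logit choice gives $S_k=S_1+\nu\log(p_k/p_1)$. From $r_k\le h$, $S_1\ge\hat S$ and (16),
$$e_k\ge c-(1-s)y+\nu\log(p_k/p_1).$$
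Put $\chi=\nu\exp(-1-c/(2\nu))$. The minimum of $v(c/2+\nu\log v)$ over $v>0$ is $-\chi$. Apply this with $v=p_k/p_1$, multiply by $p_1\le1$, and sum over rivals:
$$\sum_{k\ne1}p_ke_k\ge(1-p_1)\Bigl(\frac c2-(1-s)y\Bigr)-(n-1)\chi.\tag{19}$$

**Step 4: The potential.** Define
$$\Phi_t=\frac w\eta f(s_t)-\frac1\eta\sum_{k\ne1}\omega_{k,t}.$$
It is bounded over the finite horizon, because $s_t\ge2^{-t}$. Also $\Phi_1=0$ and $\Phi_{T+1}\ge-(n-1)/\eta$.

Multiply (18) by $p_1$ and subtract (19). The coefficients of $(1-s)y$ add to one, so
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le(1-s_t)y_t+\frac{\eta R^2}w+(n-1)\chi-\frac c2(1-p_{1,t}).$$
The variable $s_t$ is determined by earlier rounds. The variable $y_t$ is independent of those rounds and has nonpositive mean. Therefore $\mathbb E[(1-s_t)y_t]\le0$. Taking expectations and summing gives
$$\frac1T\sum_t\mathbb E[1-p_{1,t}]\le\epsilon,$$
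which is the first claim.

**Step 5: Equilibrium.** Since $x_t\le b$, platform 1 secures $T(\mathbb Ex_t-b\epsilon)$. In any equilibrium, therefore,
$$\frac1T\sum_t\mathbb E[x_t(1-p_{1,t})]\le b\epsilon.$$
As $x_t\ge a$, the rivals' expected share is at most $b\epsilon/a$. Finally,
$$U_T-\mathbb Ex_t=\frac1T\sum_t\sum_{k\ne1}\mathbb E[p_{k,t}(r_{k,t}-x_t)],$$
and $|r_{k,t}-x_t|\le b$. This proves (9). ∎

### C.2 Proofs of Corollaries 4.7 and 4.8

For Corollary 4.7, take
$$h=\max_{k\ne1}r_k,\qquad\theta=b-a,\qquad w=\frac{1-2b+a}2,\qquad c=\min\{w,\ \mathbb E[r_1-h]\}.$$
Condition (11) forces $b>a$, so all three constants are positive. We have $z=r_1-h$, and Assumption 4.5 holds with $R=1$. Eventually $\eta R\le w/2$, and each term of (8) tends to zero. Theorem 4.6 gives the limits of the share and of $U_T$, and (11) gives $\mathbb Er_1=\max_i\mathbb Er_i$. The limit of $U_T^0$ follows from bounded convergence. ∎

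For Corollary 4.8, choose $\xi\in(0,1/2]$ with $1/2+9\xi<\kappa$, and put $\sigma=\xi^3$. Let $(r_1,r_2)$ equal $(\sigma,0)$ or $(\xi\sigma,\sigma)$ with equal probability. Theorem 4.6 applies for every $\eta\le1$, with
$$h=r_2,\qquad a=\xi\sigma,\qquad b=\theta=R=\sigma,\qquad c=\xi\sigma/2,\qquad w=1/2.$$
As $\nu\to0$ and $T\to\infty$, we have $\epsilon\to8\eta\sigma/\xi\le8\xi^2$. By (9), uniformly over equilibria,
$$U_T\le\frac{\sigma(1+\xi)}2+8\xi\sigma+o(1).$$
Since $U_T^0\to\sigma$, the ratio is eventually below $\kappa$. ∎

### C.3 The threshold for securing the market

**Proposition C.1.** *Let $m=1$, let queries and candidates be i.i.d. across rounds, and put $M=\max_{k\ne1}r_k$. Against any policy of platform 1, truthful rivals obtain a combined expected share of at least*
$$\frac{\mathbb EM-\mathbb Er_1-1/(\eta T)}{1+\nu}.$$

*Proof.* The best rival has score $M$ and selection probability at most one. Hence $e_1\ge M-r_1+\nu\log p_1$. Since $M-r_1\le1$ and $p_1\log p_1\ge p_1-1$,
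$$p_1e_1\ge M-r_1-(1+\nu)(1-p_1).$$
By (4), the expected sum of the left side over all rounds is at most $1/\eta$. Rearranging proves the claim. ∎

### C.4 Proof of Proposition 4.9

Let platform 1 always choose $\lambda=1$, against arbitrary rival policies. Fix a user and drop the index $j$.

Platform 1's report is constant. Its current value is therefore independent of the history and the current choice taken together. Its successive consumed values, extended by fresh draws after the horizon, thus form an i.i.d. sequence $X_1,X_2,\dots$ with mean $\mu$. After $\ell$ selections, its score is
$$Y_\ell=(1-\eta)^\ell+\eta\sum_{q\le\ell}(1-\eta)^{\ell-q}X_q.$$

Here $\mathbb EY_\ell\ge\mu$, and the squared coefficients of the $X_q$ sum to at most $\eta/(2-\eta)\le\eta$. Hoeffding's (1963) lemma states that $\mathbb E\exp(\alpha(X-\mathbb EX))\le\exp(\alpha^2/8)$ for $X\in[0,1]$ and real $\alpha$. Consequently,
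$$\mathbb E\exp\Bigl(\frac{\mu-\gamma-Y_\ell}\nu\Bigr)\le\exp\Bigl(-\frac\gamma\nu+\frac\eta{8\nu^2}\Bigr)\le\exp\Bigl(-\frac\gamma{2\nu}\Bigr).$$

For $k\ne1$, equation (13) gives
$$p_{k,t}=g_{k,t}+p_{1,t}\exp\bigl((r_{k,t}-S_{1,t})/\nu\bigr).$$
Inside an expectation, we may replace $p_{1,t}$ by $\mathbf 1\{I_t=1\}$. Each index $\ell$ corresponds to at most one selection. Using $r_{k,t}\le\mu-\gamma$ and (4), we obtain
$$\mathbb E\sum_tp_{k,t}\le\frac1{\nu\eta}+\sum_{\ell=0}^{T-1}\mathbb E\exp\Bigl(\frac{\mu-\gamma-Y_\ell}\nu\Bigr)\le\frac1{\nu\eta}+T\exp\Bigl(-\frac\gamma{2\nu}\Bigr).$$

Put $\epsilon'=(n-1)[1/(\nu\eta T)+\exp(-\gamma/(2\nu))]$. The bound holds for every user, so platform 1 secures $T\sum_j\mu_j-mT\epsilon'$. As in Step 5 of C.1, the rivals' equilibrium share, averaged over users, is at most $\epsilon'/a$. Any two values differ by at most one, which proves the proposition. ∎

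## Appendix D. Additional Model Details

**Existence of equilibria.** Suppose queries and candidates have finite support. A platform then has finitely many possible sequences of observed queries, own candidates and payoffs. A deterministic policy assigns an intensity to each such sequence, since the sequence also determines the policy's past actions. Deterministic policies thus form a finite-dimensional cube.

Expected payoffs are finite sums over resource and choice sequences, and each term is continuous in the intensities. By Glicksberg (1952), a game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium. Every randomized policy is a mixture of deterministic ones, so this is an equilibrium over all admissible policies.

**Realizing the examples.** Zheng et al. generate values by applying a relevance function to query and item vectors. Our query-determined examples fit that form with the inner product clipped to $[0,1]$. Platform $i$ submits the $i$-th basis vector, and the query lists the $n$ values.
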